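# Existence and Nonexistence in the Small for Multiple Integrals of Linear Growth

Claude

*Autonomous unpublished manuscript*

## 1. - Introduction

The subject of this article is the existence of solutions to the scalar problem

$$(P)\qquad \text{minimize}\ \Big\{I(u):=\int_\Omega L(x,u,Du)\,dx\ :\ u\in\varphi+W^{1,1}_0(\Omega)\Big\},$$

where $\Omega\subset\mathbb R^n$ and $L(x,u,p)$ is convex and of linear growth in $p$. Minimizing sequences may develop jumps, so the direct method yields only a generalized solution of bounded variation.

For $n=1$, Clarke and Loewen [5], extending work of Clarke and Vinter [6], showed that this difficulty disappears on short intervals. They call a convex function *strictly convex at infinity* if its graph contains no ray. Informally, their result is the following.

THEOREM [5, Thm. 6.3]. *Let $n=1$, and let $L$ be locally Lipschitz and strictly convex at infinity in $p$. For boundary data of bounded slope on sufficiently short intervals, the problem restricted to a neighbourhood of a given point has a Lipschitz solution.*

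We ask whether multiple integrals obey such a principle. When $L$ depends on $p$ alone, the Hilbert-Haar theory provides Lipschitz solutions under the bounded slope condition [14], and strict convexity at infinity makes all solutions Lipschitz [13]. The theorems of [15], [4], [9] allow general lower order terms, but rely on uniform convexity, at least outside a ball or on suitable regions. Sobolev regularity of generalized solutions has likewise been derived from ellipticity conditions [3]. The singular examples of [10], [7], [12] do not address data of bounded slope on arbitrarily small domains.

The answer turns out to depend on the *rate* at which strict convexity sets in. In §2 we say that it has order $\gamma$ if the tangent planes at points $|p|\le r$ miss the graph over $|q|\ge r^\gamma$ by at least a fixed negative power of $r$. Here is a summary of the results of §3.

THEOREM. (a) *Let $n\ge2$. Let $L$ have linear growth, be $\alpha$-Hölder in $(x,u)$, and be strictly convex at infinity of order $\gamma<1+\frac{\alpha}{n(1+\alpha)}$, in the sense of* (H1)-(H3) *below. On convex domains of small measure, with data satisfying the bounded slope condition of a given rank, $(P)$ has a solution, and all solutions lie in $W^{1,q}$ for every $q<\infty$.*

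(b) *Let $n\ge3$. There are a strictly convex $F$ of class $C^1$, with ratio to the area integrand as close to $1$ as we please, and $f\in C^\infty$, for which $L=F(p)+f(x)u$ admits no solution on a sequence of balls shrinking to a point. The boundary data are linear, with slopes tending to zero. If $f$ is only required to have a prescribed finite number of derivatives, $F$ can be taken strictly convex at infinity of finite order.*

Part (a) needs neither ellipticity nor differentiability, and covers piecewise affine integrands. Part (b) shows that the theorems of [5] and [6] have no literal analogue for $n\ge3$: existence itself fails, and not merely regularity. It also shows that some upper bound on $\gamma$ is indispensable in (a).

We do not determine the critical order, and (b) leaves the plane open. In contrast to [5], part (a) assumes linear growth and does not assert that solutions are Lipschitz.

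The proof of (a), in §4, combines Ekeland's principle [8], De Giorgi's iteration [11], Lipschitz truncation [1] and the Hilbert-Haar method. The idea behind (b) is that, near a saddle $x_1x_2$, a very small load can push the gradient across a ridge of the integrand, so that the stress $\nabla F(Du)$ changes by a definite amount. Section 5 constructs one such crossing. Section 6 repeats it until the stress is almost saturated, at which point a small load opens a jump.

## 2. - Technical background

Throughout, $n\ge2$ and $\Omega$ is bounded, open and convex. We write $p=(p',p_n)$ and $\langle p\rangle=(1+|p|^2)^{1/2}$. The ball $B_r(x)$ is written $B_r$ when $x=0$.

The datum $\varphi$ is $Q$-Lipschitz on $\mathbb R^n$ and satisfies the *bounded slope condition of rank $Q$*: for each $y\in\partial\Omega$ there are affine functions $\ell_y^\pm$ of slope at most $Q$ with $\ell^-_y\le\varphi\le\ell_y^+$ on $\partial\Omega$ and equality at $y$. Elements of $\varphi+W_0^{1,1}(\Omega)$ are called *admissible*, and are extended by $\varphi$ outside $\Omega$.

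### 2.1 *The order of strict convexity at infinity*

For convex $F:\mathbb R^n\to\mathbb R$, with directional derivative $F'(p;\cdot)$, set

$$\mathcal D_F(p,q)=F(q)-F(p)-F'(p;q-p),\qquad \Delta_F(p,q)=F(p)+F(q)-2F\Big(\frac{p+q}2\Big).$$

Then $0\le\Delta_F\le\mathcal D_F$, and $\Delta_F$ does not increase when $[p,q]$ is replaced by a subsegment. The following is a quantitative form of [5, Def. 2.1(e)].

DEFINITION 2.1. $F$ is *strictly convex at infinity of order* $\gamma>1$ if there are $b>0$ and $r_0\ge2$ such that

$$\mathcal D_F(p,q)\ge r^{-b}\quad\text{whenever } r\ge r_0,\ |p|\le r,\ |q|\ge r^\gamma .$$

The function $\mathcal D_F(p,\cdot)$ is convex along rays from $p$ and vanishes at $p$. It therefore suffices to test $|q|=r^\gamma$, and the condition implies

$$\mathcal D_F(p,q)\ge\tfrac12r^{-b-\gamma}(|q|-r^\gamma)_+\qquad(r\ge r_0,\ |p|\le r,\ q\in\mathbb R^n).\tag{2.1}$$

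### 2.2 *An obstacle problem*

The next lemma is the classical Hilbert-Haar argument in the presence of obstacles.

LEMMA 2.2. *Let $F$ be convex and Lipschitz. Let $u^-\le u^+$ be $K$-Lipschitz on $\mathbb R^n$, with $u^-\le\varphi\le u^+$ outside $\Omega$. Among admissible $v$ with $u^-\le v\le u^+$, the integral $\int_\Omega F(Dv)$ has a minimizer which is $(K+2Q)$-Lipschitz.*

PROOF. Put $K'=K+2Q$. First replace $F$ by $F+t|p|^2$, $t>0$, and let $v$ be the unique minimizer in $W^{1,2}$.

Let $y\in\partial\Omega$, let $e$ be an inner unit normal to a supporting hyperplane at $y$, and put $\ell(x)=\ell_y^+(x)+(K+Q)\,e\cdot(x-y)$. Comparing $x\in\Omega$ with its nearest boundary point gives $u^-\le\ell$ in $\Omega$. So replacing $v$ by $\min(v,\ell)$ in $\Omega$ produces a competitor, whose integral is no larger by Jensen's inequality. Hence $v\le\ell$. With the corresponding lower bound, this gives $|v(x)-v(\tilde x)|\le K'|x-\tilde x|$ unless both points lie in $\Omega$.

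Consequently $h=(v(\cdot+z)-v-K'|z|)_+$ vanishes outside $\Omega\cap(\Omega-z)$. The functions $v+h$ and $v-h(\cdot-z)$ are competitors, and their integrals add up to twice that of $v$. By uniqueness $h=0$, so $v$ is $K'$-Lipschitz.

As $t\to0$, a limit point of these minimizers is optimal for $F$ among Lipschitz competitors. The latter are $W^{1,1}$-dense among all competitors: approximate, and then truncate by $u^\pm$. Since $F$ is Lipschitz, the lemma follows. ∎

## 3. - The main results

The existence theory uses the following hypotheses on $L:\overline\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$, with constants $\lambda,\Lambda>0$ and $0<\alpha\le1$:

(H1) $L$ is convex in $p$, and $\lambda|p|-\Lambda\le L(x,u,p)\le\Lambda(1+|p|)$;

(H2) $|L(x,u,p)-L(y,v,p)|\le\Lambda(|x-y|+|u-v|)^\alpha(1+|p|)$;

(H3) each $L(x,u,\cdot)$ satisfies Definition 2.1 with the same $\gamma,b,r_0$, where

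$$\gamma<1+\beta,\qquad\beta:=\frac{\alpha}{n(1+\alpha)}.$$

By *the data* we mean $n$, $Q$ and the constants in these hypotheses.

### 3.1 *Statement*

The first result reduces existence to a test at a single finite value of the gradient.

THEOREM 3.1. *Assume* (H1)-(H3). *There are $K_0$ and $\nu$, depending only on the data, such that the following are equivalent:*

(i) *$(P)$ has a solution belonging to $W^{1,q}(\Omega)$ for every $q<\infty$;*

(ii) *for some $K\ge K_0$, some minimizing sequence satisfies $\int_\Omega(|Du_j|-K)_+\le K^{-\nu}$ for all $j$.*

*Any sequence as in* (ii) *has a subsequence converging weakly in $W^{1,1}$ to a solution as in* (i).

COROLLARY 3.2. *Assume* (H1)-(H3). *If $|\Omega|$ is less than a positive constant depending only on the data, then $(P)$ has a solution, and every solution belongs to $W^{1,q}(\Omega)$ for all $q<\infty$.*

PROOF. If $I(u)\le I(\varphi)$, then $\lambda\int_\Omega|Du|\le\Lambda(2+Q)|\Omega|$. So for small $|\Omega|$, (ii) holds with $K=K_0$ for every minimizing sequence with $I(u_j)\le I(\varphi)$. This includes the constant sequence formed by any solution. ∎

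THEOREM 3.3. *Let $n\ge3$, $\varepsilon>0$ and $m\in\{1,2,\dots,\infty\}$. There exist a strictly convex $F\in C^1(\mathbb R^n)$ with*

$$\langle p\rangle\le F(p)\le(1+\varepsilon)\langle p\rangle,$$

*a function $f\in C^m_c(B_1)$ with $|f|\le\frac14$, balls $\Omega_j$ shrinking to the origin, and vectors $p_j\to0$, such that for every $j$*

$$\inf\Big\{\int_{\Omega_j}\big(F(Du)+fu\big)\,dx\ :\ u\in p_j\cdot x+W_0^{1,1}(\Omega_j)\Big\}$$

*is finite and is not attained. If $m<\infty$, then $F$ is strictly convex at infinity of an order depending only on $n$ and $m$.*

### 3.2 *Examples*

EXAMPLE 1. Let $L=a(x,u)F(p)$, where $a$ is bounded, Hölder continuous and bounded below by a positive constant, and $F$ satisfies (H1). Suppose that either $D^2F\ge c|p|^{-\mu}$ outside a ball, for some $c>0$ and any $\mu$, or $F(p)=\langle p\rangle+o(1/|p|)$. The second alternative allows $F$ to be piecewise affine.

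For large $r$, a segment as in Definition 2.1 contains a subsegment of length $r$ in $\{2r\le|z|\le4r\}$. On it $\Delta_F\ge c'r^{2-\mu}$, respectively $\Delta_F\ge c'/r$. Thus $F$ has every order $\gamma>1$, and Corollary 3.2 applies.

EXAMPLE 2. Up to a constant, the functional of Theorem 3.3 is that of the Lagrangian $F(p)-p_n\int_{-\infty}^{x_n}f(x',t)\,dt$. This satisfies (H1), and (H2) with $\alpha=1$. When $m<\infty$ it also satisfies all of (H3) except the inequality $\gamma<1+\beta$.

## 4. - Proof of the existence theorem

In this section $C$ depends only on the data. For $0\le\epsilon\le\lambda/2$, call an admissible $u$ an *$\epsilon$-solution* if

$$I(u)\le I(w)+\epsilon\int_\Omega|Dw-Du|\quad\text{for all admissible }w.$$

By (H1), such a function satisfies

$$\int_{\{u\ne w\}}|Du|\le C\int_{\{u\ne w\}}(1+|Dw|).\tag{4.1}$$

Let $\mathcal M$ denote the Hardy-Littlewood maximal operator on $\mathbb R^n$.

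LEMMA 4.1. *Let $u$ be an $\epsilon$-solution and $K\ge1+Q$. If $x_0$ is a Lebesgue point of $u$ with $\mathcal M|Du|(x_0)\le2K$, then $|u(x)-u(x_0)|\le CK|x-x_0|$ at every Lebesgue point $x$.*

PROOF. Take $x_0=0$. Poincaré's inequality, summed over dyadic radii, gives

$$\int_{B_r}|u-u(0)|\le CKr^{n+1}\quad\text{for all }r>0.\tag{4.2}$$

Fix $r$. If $B_{2r}\not\subset\Omega$, then by convexity a fixed proportion of $B_{4r}$ lies outside $\Omega$, where $u=\varphi$. In that case (4.2) gives $\varphi\le k_0:=u(0)+CKr$ on $B_{2r}$. So in every case $w=u-\chi(u-k)_+$ is admissible when $k\ge k_0$ and $\chi$ is a Lipschitz cutoff supported in $B_{2r}$.

Insert $w$ in (4.1) and let $\chi$ increase to the indicator of $B_\rho$. For almost every $\rho<2r$,

$$\int_{B_\rho}|D(u-k)_+|\le C\,|\{u>k\}\cap B_\rho|+C\int_{\partial B_\rho}(u-k)_+ .$$

Apply Sobolev's inequality to $(u-k)_+1_{B_\rho}$, average over $\rho$, and use the inequalities of Hölder and Chebyshev. With $Y(k,\rho)=\int_{B_\rho}(u-k)_+$, we obtain for $l>k\ge k_0$ and $\rho<\rho'\le2r$

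$$Y(l,\rho)\le C\Big(\frac1{l-k}+\frac1{\rho'-\rho}\Big)(l-k)^{-1/n}\,Y(k,\rho')^{1+1/n}.$$

For $H\ge r$, the numbers $Y_i=Y(k_0+H-2^{-i}H,\ r+2^{-i}r)$ therefore obey $Y_{i+1}\le C4^ir^{-1}H^{-1/n}Y_i^{1+1/n}$. They tend to zero if $Y_0/(r^nH)$ is small enough, and by (4.2) this holds with $H=CKr$. Thus $u\le u(0)+CKr$ a.e. on $B_r$. The lower bound is proved in the same way. ∎

LEMMA 4.2. *Fix $\gamma_1\in(\gamma,1+\beta)$ and put $c=b+\gamma+2$. There is $K_0\ge2$, depending only on $\gamma_1$ and the data, with the following property. If $u$ is an $\epsilon$-solution and $a(K):=\int_\Omega(|Du|-K)_+$, then*

$$a(K^{\gamma_1})\le K^c\big(a(K)^\beta+\epsilon\big)a(K)\quad\text{whenever }K\ge K_0\text{ and }a(K)\le1 .$$

PROOF. Write $a=a(K)$. We may suppose $a>0$.

*Step 1. Obstacles.* Let $E$ be the set of points that fail the hypothesis of Lemma 4.1. Since $\mathcal M|Du|\le K+\mathcal M(|Du|-K)_+$, the weak type inequality gives

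$$|E|\le Ca/K,\qquad\int_E(K+|Du|)\le Ca.\tag{4.3}$$

With $K_1=CK$ from Lemma 4.1, set

$$u^+(x)=\inf_{x_0\notin E}\{u(x_0)+K_1|x-x_0|\},\qquad u^-(x)=\sup_{x_0\notin E}\{u(x_0)-K_1|x-x_0|\}.$$

These functions are $K_1$-Lipschitz, and $u^-\le u\le u^+$ a.e., with equality off $E$. Every point is within $Ca^{1/n}$ of the complement of $E$, so $u^+-u^-\le CKa^{1/n}$.

*Step 2. Freeze the Lagrangian.* Put $l=a^{1/(n(1+\alpha))}$. Fix $y\in\Omega$ and a cutoff $0\le\chi\le1$, equal to $1$ on $B_l(y)$ and to $0$ outside $B_{2l}(y)$, with $|D\chi|\le1/l$. Let $F=L(y,u^+(y),\cdot)$, which is $\Lambda$-Lipschitz. Our choice of $l$ gives

$$(u^+-u^-)|D\chi|\le CKa^\beta,\qquad|L(x,w,p)-F(p)|\le CKa^\beta(1+|p|)\tag{4.4}$$

for $x\in\Omega\cap B_{2l}(y)$ and $u^-(x)\le w\le u^+(x)$.

Let $v$ be given by Lemma 2.2, so that $|Dv|\le K_2:=K_1+2Q$. Off $E$ we have $v=u$ and $Dv=Du$ a.e. Put $E_y=E\cap\Omega\cap B_{2l}(y)$.

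*Step 3. Compare.* Test the $\epsilon$-minimality of $u$ with $u+\chi(v-u)$. Convexity and (4.4) give

$$\int_\Omega\chi\,[F(Du)-F(Dv)]\le C(Ka^\beta+\epsilon)\int_{E_y}(K+|Du|).$$

Test the minimality of $v$ with $v+t\chi(u-v)$, divide by $t$, and let $t\downarrow0$:

$$\int_\Omega\chi\,F'(Dv;Du-Dv)\ge-CKa^\beta|E_y|.$$

Subtracting, and using (2.1) with $r=K_2$, we find

$$\int_{\Omega\cap B_l(y)}(|Du|-K_2^\gamma)_+\le CK^{b+\gamma+1}(a^\beta+\epsilon)\int_{E_y}(K+|Du|).$$

Sum over a maximal $l$-separated set of points $y\in\Omega$. The balls $B_{2l}(y)$ have bounded overlap, so (4.3) yields $a(K_2^\gamma)\le CK^{c-1}(a^\beta+\epsilon)a$. For large $K$ we have $C\le K$ and $K_2^\gamma\le K^{\gamma_1}$. ∎

PROOF OF THEOREM 3.1. Take $\gamma_1=(\gamma+1+\beta)/2$, $\nu_*=c/(1+\beta-\gamma_1)$ and $\nu=\nu_*+1$. If (i) holds, Chebyshev's inequality gives (ii) for a constant sequence and large $K$.

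Assume (ii). The functional $I$ is continuous and bounded below on the complete space of admissible functions. By Ekeland's principle there is a minimizing sequence of $\epsilon_j$-solutions $\tilde u_j$, with $\epsilon_j\to0$ and $\|\tilde u_j-u_j\|_{W^{1,1}}\to0$. Put

$$N_k=K^{\gamma_1^k},\qquad a_k=\limsup_j\int_\Omega(|D\tilde u_j|-N_k)_+ .$$

Then $a_0\le N_0^{-\nu}<1$, and Lemma 4.2 gives $a_{k+1}\le N_k^ca_k^{1+\beta}$. By induction,

$$a_k\le N_k^{-\nu_k},\qquad\nu_k=\nu_*+\Big(\frac{1+\beta}{\gamma_1}\Big)^k\to\infty .$$

The gradients are therefore equi-integrable, and a subsequence converges weakly in $W^{1,1}$ to an admissible $u$. Since $L$ is continuous, bounded below and convex in $p$, $I$ is weakly lower semicontinuous [11, Ch. 4]. So $u$ solves $(P)$.

Likewise $\int(|Du|-N_k)_+\le N_k^{-\nu_k}$. Since $N_{k+1}=N_k^{\gamma_1}$, the integral $\int(|Du|-N)_+$ decays faster than every power of $N$. Hence $Du\in L^q$ for all finite $q$. ∎

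## 5. - Crossing a ridge

From now on $n\ge3$. We write $\mathcal E_F(u)=\operatorname{div}\nabla F(Du)$, and $D'$ for the gradient in $x'$. This section proves the following.

PROPOSITION 5.1. *There is $R=R(n)\ge2$ with this property. For each integer $m\ge1$ there is $A=A(n,m)\ge2$ such that, for all sufficiently small $\varepsilon>0$ and all $T\in[1,1/\varepsilon]$, there exist a smooth convex $\Gamma$ and a smooth $w$ on $\mathbb R^n$ satisfying:*

(a) *$|\Gamma(p)-(p_n)_+|\le\varepsilon(1+|p|)$, and $\Gamma(p)=p_n$ on the tube $\{|p'|\le\varepsilon^A,\ p_n\ge\frac12\}$;*

(b) *$|D^j\Gamma|\le\varepsilon$ on $\{p_n\le-\frac12\}$ for $2\le j\le m+2$;*

(c) *$w+x_n\in C_c^\infty(B_\varepsilon)$, $\|w+x_n\|_{C^{m+2}}\le\varepsilon^{-A}$, and $w=Tx_n$ on $B_{\varepsilon^A}$;*

(d) *$|D'w|\le\varepsilon$ and $-R\le\partial_nw\le T+\frac12$;*

(e) *$\|\mathcal E_\Gamma(w)\|_{C^m}\le\varepsilon$.*

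We fix three auxiliary functions.

- Let $\zeta_0$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ exactly on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\zeta(x)=\prod_i\zeta_0(x_i)$.
- Let $\theta''=\zeta_0$, with $\theta(0)=\theta'(0)=0$. Then $\theta$ is convex, $2$-Lipschitz, and equal to $t^2/2$ on $[-1,1]$.
- Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,-1]$, $\psi(t)=t$ on $[1,\infty)$, and $\psi''>0$ on $(-1,1)$.

If $F$ and $W$ are convex and $\kappa>0$, the smooth maximum $F+\kappa\psi((W-F)/\kappa)$ is convex (cf. [2]). Its Hessian dominates a convex combination of $D^2F$ and $D^2W$.

### 5.1 *Correctors for thin layers*

The objects in this subsection depend on parameters $M\ge2$ and $\tau\in(0,1)$. An assertion holds *eventually* if, for some $k$, it holds whenever $M\ge k$ and $\tau\le M^{-k}$. Put

$$\rho=\tau^2,\qquad d(s)=(\rho^2+s^2)^{1/2}.$$

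Single out one coordinate $s$, write $x=(s,z)$, and let $\Sigma=[-l,l]\times Z$, with $l\le1$ fixed and $Z$ compact. A smooth function $v$ belongs to $S^\mu$ if for each $j,k$ there is $C$ such that, eventually,

$$|\partial_s^jD_z^kv|\le M^Cd(s)^{\mu-j}\quad\text{on }\Sigma .$$

The classes decrease as $\mu$ increases. The following rules come from the product and chain rules.

1. Orders add under multiplication, $D_z$ preserves them, and $\partial_s$ lowers them by one. Integration from $s=0$ raises any order $\mu>-1$ by one.
2. An element of $S^0$ supported in $|s|\le C\rho$ lies in $\rho^\mu S^{-\mu}$ for every $\mu$.
3. Suppose that $H$ and each of its derivatives are bounded by powers of $M$, and $v\in S^0$. Then $H(v)\in S^0$, and $H(v+\tilde v)-H(v)\in S^\mu$ for $\tilde v\in S^\mu$, $\mu\ge0$.
4. If $|H^{(j)}|\le C_jd^{\mu-j}$ for all $j$, and $v\in\tau S^1$, then $H(s+v)\in S^\mu$.

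The next lemma solves the Euler equation to high order across a layer. It is a finite, smooth substitute for the Cauchy-Kovalevskaya theorem, which is used to construct singular solutions in [7].

LEMMA 5.2. *Let $F,u,f$ be smooth on $\mathbb R^n$, and suppose:*

(i) *$\mathcal E_F(u)-f$ is supported in $\Sigma$ and belongs to $\tau S^{-1/2}$;*

(ii) *there is a function $c(z)$, smooth and positive near $Z$, with $c,1/c\in S^0$, such that for every $v\in\tau S^{3/2}$ the matrix $a=D^2F(Du+Dv)$ satisfies*

$$a_{ss}-c\in S^{1/2},\qquad a_{sz}\in S^{-1/2},\qquad a_{zz}\in S^{-3/2},$$

*with bounds depending only on those for $v$.*

*Then for each $m$ there is $v\in\tau S^{3/2}$, smooth on $\mathbb R^n$ and supported in $\Sigma$, such that eventually $\|\mathcal E_F(u+v)-f\|_{C^m}\le M^C\tau$. If $\mathcal E_F(u)=f$ on $(-l',l')\times Z'$, with $Z'$ open, then $v=0$ there.*

PROOF. For $|s|\le l$, set $v_0=0$ and

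$$r_j=\mathcal E_F(u+v_j)-f,\qquad w_j=-\frac1{c(z)}\int_0^s(s-t)\,r_j(t,z)\,dt,\qquad v_{j+1}=v_j+w_j .$$

By induction these functions vanish for $z\notin Z$, and on $(-l',l')\times Z'$.

Suppose $r_j\in\tau S^{(j-1)/2}$. Then $w_j\in\tau S^{(j+3)/2}$, and

$$r_{j+1}=r_j+\operatorname{div}(\bar a\,Dw_j),\qquad\bar a=\int_0^1D^2F(Du+Dv_j+tDw_j)\,dt .$$

The term $c\,\partial_s^2w_j$ cancels $r_j$. By (ii) and rule 1, every remaining term lies in $\tau S^{j/2}$. Hence $r_{2m+1}\in\tau S^m$, and its $C^m$ norm is at most $M^C\tau$.

Take $v=\zeta_0(3s/l)\,v_{2m+1}$. For $|s|\le l/3$ the residual is $r_{2m+1}$. Elsewhere it lies in $\tau S^{-1/2}$ by the same computation, and this suffices because there $d\ge l/3$. ∎

### 5.2 *Proof of Proposition 5.1*

Constants depend only on $n$ and $m$. We first construct a ridge of slope $M$ that is crossed under a load bounded independently of $M$.

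*Step 1. A saddle.* Fix $R_0\ge2$ so large that the $x_n$-derivative of the last term in

$$u_0(x)=-x_n(1-\zeta(x))+x_1x_2\,\zeta(x'/2,\,x_n/R_0)$$

is at most $\frac12$ in absolute value. That derivative vanishes for $|x_n|\le2$. Thus $\partial_nu_0\le0$, with equality only on $[-1,1]^n$, where $u_0=x_1x_2$. Also $u_0=-x_n$ outside a compact set. Put $R=1+\sup|Du_0|$.

On $V=(-1,1)^2\times(-2,2)^{n-2}$, the function $u_0-x_1x_2$ is independent of $x_1$ and $x_2$. All critical points of $u_0$ lie in $V$. So we can fix $r\le\frac18$ such that

$$V_0=\{x:\ |Du_0(x)|_\infty\le3r\}$$

is a compact subset of $V$. Finally, let $g(x)=10x_n\zeta(4x/r)$. Its support lies in $\{|x|_\infty\le r/2\}\subset V_0$, and $\partial_ng\le10$.

*Step 2. The ridge.* Put $\delta=\tau^3/M$ and $u_1=u_0+\delta g$, and define

$$F_0=\sum_i\theta(p_i),\qquad F_1=F_0+\tau\zeta(p/r)\,d(p_1),\qquad W=Mp_n+\theta(p_2)-3\tau^3,$$

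$$\Theta=\tau^{-3}(W-F_1),\qquad F_2=F_1+\tau^3\psi(\Theta).$$

The Hessian of $\zeta(p/r)d(p_1)$ is bounded below uniformly in $\tau$, and is supported where $D^2F_0$ is the identity. So $F_1$ and $F_2$ are convex for small $\tau$.

We apply Lemma 5.2 to $F_2$, $u_1$ and $f=\mathcal E_{F_0}(u_0)$. Take $s=x_2$, $l=\frac12$, $c=1$, and let $Z$ be the projection of $V_0$. Then $V_0\subset\Sigma\subset V$, and $|x_1|\le3r$ on $\Sigma$. Outside $V_0$ we have $u_1=u_0$, and $F_2=F_0$ near $Du_0$ because $\Theta\le-3$ on $\{p_n\le0\}$. So the residual is supported in $\Sigma$.

Let $v\in\tau S^{3/2}$ and $p=Du_1+Dv$. On $\Sigma$ we have $p\in S^0$ and $p_1-s\in\tau S^1$. Eventually, therefore,

$$|p_1-s|\le d(s)/100,\qquad|p_1|<1,\qquad|p_2|<1.\tag{5.1}$$

By rules 3 and 4, the $(2,2)$ entry of $D^2F_1(p)$ lies in $1+S^1$, the $(1,1)$ entry in $S^{-1}$, and the others in $S^0$. In $\mathcal E_{F_1}(u_1)$ the singular entry is multiplied by $\partial_1^2u_1=\delta\,\partial_1^2g$. It follows that $\mathcal E_{F_1}(u_1)-f\in\tau S^0$.

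It remains to treat $\tau^3\psi(\Theta)$. Since $\tau^{3/4}d^{3/2}\le\tau^3+d^2$, (5.1) gives, eventually,

$$M|\partial_nv|\le M^C\tau^{1/4}\big(\tau^3+d(s)^2\big)\le\tfrac12\tau^3+\theta(p_1).$$

As $\partial_nu_0\le0$, this implies

$$\Theta(p)\le\partial_ng-\tfrac52-\zeta(p/r)\,d(p_1)/\rho .$$

Consider the set where $\Theta(p)>-2$. It lies in the support of $g$. Hence on it $u_0=x_1x_2$ and $|p|_\infty<r$, and then $d(p_1)\le10\rho$ and $d(s)\le20\rho$. There

$$\Theta(p)=\partial_ng+M\tau^{-3}\partial_nv-\frac{d(p_1)}\rho-3-\frac1{2\tau^3}\sum_{i\ne2}p_i^2,\tag{5.2}$$

$$\xi:=\tau^3\nabla\Theta(p)=Me_n-\tau d'(p_1)e_1-\sum_{i\ne2}p_ie_i .$$

On this set each $p_i$ with $i\ne2$ satisfies the bounds of $S^1$, so $\Theta(p)$ and $\xi$ satisfy those of $S^0$. Thus $\psi'(\Theta(p))$ and $\psi''(\Theta(p))$ belong to $S^0$ and are supported in $|s|\le20\rho$.

The essential point is that $\xi_2=0$. The divergence of $\psi'(\Theta)\xi$ involves no derivative in $s$. So it lies in $S^0$, and by rule 2 in $\tau S^{-1/2}$. Similarly, the Hessian

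$$\tau^{-3}\psi''(\Theta)\,\xi\otimes\xi+\tau^3\psi'(\Theta)D^2\Theta$$

has zero second row and column, and its entries lie in $S^{-3/2}$. This verifies (i) and (ii).

Let $u_2=u_1+v$, with $v$ given by the lemma. Eventually $\|\mathcal E_{F_2}(u_2)\|_{C^m}\le C$.

*Step 3. Beyond the ridge.* Let

$$O=\{|x_1|<r/4,\ |x_2|<\rho,\ \partial_ng>6\}.$$

On $O$ the function $g$ is independent of $x_1$ and $x_2$, and (5.2) gives $\Theta(Du_1)>1$. So $\mathcal E_{F_2}(u_1)=\mathcal E_W(u_1)=0=f$ there, and the last assertion of Lemma 5.2 gives

$$u_2=x_1x_2+\delta g\quad\text{on }O.\tag{5.3}$$

Introduce the convex function

$$\ell(p)=\sum_{i\ne2,n}\theta(4p_i/\rho)+\psi(8-p_n/\delta).$$

If $\ell(p)\le\frac12$, then $|p_i|\le\rho/4$ for $i\ne2,n$, and $p_n\ge7.5\,\delta$. This implies $\Theta(p)>1$, so $F_2=W$ near $\{\ell\le\frac12\}$. Moreover,

$$\ell(Du_2(x))\le\tfrac12\ \text{ and }\ |\partial_2u_2(x)|\le r/8\quad\text{imply}\quad x\in O.\tag{5.4}$$

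Indeed, $\partial_nu_2>0$ forces $x\in\Sigma$. Then (5.1) gives $|x_2|<\rho$, so $|\partial_nv|\le M^C\tau^4<\delta$ and hence $\partial_ng>6$. Finally $|\partial_2u_2-x_1|<r/8$, eventually.

We now fix $\tau$ as a negative power of $M$ for which all of the above holds when $M$ is large.

*Step 4. Flattening.* The function $W$ is still curved in $p_2$, and we remove this curvature on a thin tube. Set

$$G(t)=\psi(4t-\tfrac32),\qquad\chi(t)=1-\psi'(8t-3),\qquad\Phi(t)=\psi(2-t^2/2).$$

Then $G=0$ for $t\le\frac18$, while $G',G''>0$ on $[\frac14,\frac12]$. On that interval $\chi$ falls from $1$ to $0$. The function $\Phi$ is supported in $[-3,3]$, equals $2-t^2/2$ on $[-1,1]$, and satisfies $\Phi''\ge-1$.

Let $F_3=F_2+\eta\,G\circ\ell$. Here $\eta$ is a negative power of $M$, so small that $\eta\,G(\ell(0))$, the derivatives of $\eta\,G\circ\ell$ of orders $1$ to $m+2$, and $\|\eta\,\mathcal E_{G\circ\ell}(u_2)\|_{C^m}$ are all at most $1$. With a new parameter $\tau_*$, and $\rho_*=\tau_*^2$, put

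$$\Pi=\rho_*^2\,\chi(\ell)\,\Phi(p_2/\rho_*),\qquad F_4=F_3+\Pi .$$

Near the support of $\Pi$ we have $F_4=Mp_n-3\tau^3+H(p_2,\ell(p))$, where

$$H(t,y)=t^2/2+\eta G(y)+\rho_*^2\chi(y)\Phi(t/\rho_*).$$

For $y\in[\frac14,\frac12]$ and $\rho_*^2\ll\eta$,

$$H_y>0,\qquad H_{yy}\ge\eta/C,\qquad H_{tt}\ge1-\chi,\qquad H_{ty}^2\le C\rho_*^2\chi'^2\le C\rho_*^2(1-\chi).$$

The last inequality holds because $1-\chi$ is nonnegative with bounded second derivative. For other $y$ the variables separate. So $H$ is convex and nondecreasing in $y$, and $F_4$ is convex.

Apply Lemma 5.2, with parameters $(M,\tau_*)$, to $F_4$, $u_2$ and $f=\mathcal E_{F_3}(u_2)$. This time $s=x_1$ and $l=r/8$. On $O$ we have $\partial_2u_2=x_1$, and $\ell(Du_2)$ is independent of $x_1$. Let $Z$ be the compact set of $z$ for which $(0,z)\in O$ and $\frac14\le\ell(Du_2)\le\frac12$.

The residual is $\mathcal E_\Pi(u_2)$, which vanishes outside $O$ by (5.4). On $O$ we have $\partial_2^2u_2=0$, so the entry $\partial_2^2\Pi$ does not contribute. Every other entry contains a factor $\rho_*$ and a derivative of $\chi$. Hence the residual is supported in $\Sigma$ and lies in $\rho_*S^0$, which gives (i).

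For (ii) take

$$c(z)=\eta\,\partial_1^2(G\circ\ell)(Du_2)\ \ge\ 16\,\eta\,\rho^{-2}G'(\tfrac14).$$

This is the $(1,1)$ entry of $D^2F_3(Du_2)$. By rule 3, replacing $u_2$ by $u_2+v$ changes that matrix by an element of $S^{1/2}$. By rule 4, the entries of $D^2\Pi(Du_2+Dv)$ lie in $S^0$, and the $(1,1)$ entry lies in $\rho_*^2S^0$. Thus (ii) holds.

Let $u_3$ be the corrected function, and fix $\tau_*$ as a sufficiently small negative power of $M$. For large $M$ we now have:

- $\|\mathcal E_{F_4}(u_3)\|_{C^m}\le C$ and $|Du_3|\le R$;
- $u_3+x_n$ is supported in a fixed ball, with $C^{m+2}$ norm at most $M^C$;
- $u_3=x_1x_2+10\delta x_n$ on $B_{\rho/8}$, by (5.3) and because $\ell(Du_2)\le\frac18$ there;
- $F_4=Mp_n+c_0$ on $\mathcal T=\{|p'|\le\rho_*,\ p_n\ge9\delta\}$, where $c_0=2\rho_*^2-3\tau^3$;
- $|F_4-M(p_n)_+|\le C(1+|p|)$, and $F_4=F_0+\eta\,G\circ\ell$ near $\{p_n\le-\frac12\}$.

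*Step 5. Moving along the tube, and rescaling.* For $1\le T\le M$ set

$$u_4=u_3+\zeta(x/t)\big[(T-10\delta)\,t^2\theta'(x_n/t^2)-x_1x_2\big],$$

where $t$ is a sufficiently small negative power of $M$. On the support of $\zeta(x/t)$,

$$Du_4=\big[10\delta+(T-10\delta)\zeta(x/t)\zeta_0(x_n/t^2)\big]e_n+O(Mt).$$

There both $Du_3$ and $Du_4$ lie in the interior of $\mathcal T$. Hence $\mathcal E_{F_4}(u_4)=\mathcal E_{F_4}(u_3)$ everywhere. Also $u_4=Tx_n$ on $B_{t^2}$.

Finally take $M=\varepsilon^{-4m-6}$ and

$$\Gamma(p)=M^{-1}\big[F_4(p'/\varepsilon^2,p_n)-c_0\big],\qquad w(x)=\varepsilon^4u_4(x'/\varepsilon^2,\,x_n/\varepsilon^4).$$

Then

$$\mathcal E_\Gamma(w)(x)=M^{-1}\varepsilon^{-4}\,\mathcal E_{F_4}(u_4)(x'/\varepsilon^2,\,x_n/\varepsilon^4),$$

whose $C^m$ norm is at most $C\varepsilon^2$. This gives (e). Properties (a)-(d) follow from the list in Step 4 and the formula for $u_4$, since $\tau,\eta,\tau_*$ and $t$ are fixed powers of $\varepsilon$. ∎

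## 6. - Nonexistence in the small

PROPOSITION 6.1. *Let $0<|p_0|\le1$, let $U$ be an open cone containing $p_0$, let $\varepsilon>0$, and let $m\ge1$ be an integer. There exist a smooth $F$ with $D^2F>0$, and $f\in C_c^m(B_\varepsilon)$ with $\|f\|_{C^m}\le\varepsilon$, such that:*

(i) *$\langle p\rangle\le F\le(1+\varepsilon)\langle p\rangle$, and $F=\langle p\rangle$ outside $U$;*

(ii) *if $\tilde F$ is strictly convex, Lipschitz and equal to $F$ on $U$, then the infimum of $\int_{B_\varepsilon}(\tilde F(Dv)+fv)$ over $p_0\cdot x+W_0^{1,1}(B_\varepsilon)$ is finite and is not attained.*

*In addition, either one of the following can be arranged:*

(iii) *$f\in C^\infty$;*

(iv) *$\Delta_F(p,q)\ge r^{-b}$ whenever $r\ge r_0$, $|p|\le r$ and $|q|=r^\gamma$, where $\gamma,b,r_0$ depend only on $n$ and $m$.*

PROOF. Rotate so that $p_0=|p_0|e_n$. Let $R$ and $A$ be as in Proposition 5.1, and put $A_1=A(m+1)+1$. We shall choose small numbers $\kappa,h,\varepsilon_0$, in that order, and then a large integer $N$.

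*Step 1. A polygon.* Put $t_*=|p_0|/2$, and require $(R+1)h\le\min(\kappa,t_*)$. Define $t_0=|p_0|-Rh$ and

$$t_{k+1}=t_k+(R+1)h\ \text{ if }t_k<1/\kappa,\qquad t_{k+1}=t_k^{2A_1}\ \text{ otherwise.}$$

Let $P$ be the convex piecewise affine function that has corners at $t_1,\dots,t_N$, takes the value $\langle t_k\rangle+3\kappa$ at $t_k$ for $0\le k\le N$, and has slope $1$ beyond $t_N$. Thus

$$P(t)=P_0(t)+\sum_{k=1}^Nc_k(t-t_k)_+,\qquad P_0\text{ affine},\quad c_k>0,\quad\sum c_k\le1 .$$

Let $P_*$ equal $\langle t\rangle$ for $t\ge t_*$, continued to the left by its tangent line. Then

$$P\ge\langle t\rangle+3\kappa\ \text{ on }[t_0,\infty),\qquad P\le P_*+4\kappa\ \text{ on }\mathbb R.\tag{6.1}$$

For the upper bound, note that the short intervals have length at most $\kappa$, while on the others $\langle t_k\rangle-t_k\le\kappa$.

*Step 2. Successive crossings.* Put $\varepsilon_k=\varepsilon_{k-1}^{A_1}/(1+t_{k+1})$ for $k\ge1$. The ratios $y_k=\log(1/\varepsilon_k)/\log t_{k+1}$ satisfy $y_k=\frac12y_{k-1}+1+o(1)$, so they tend to $2$. Hence

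$$\varepsilon_N\ge t_N^{-6A_1}\quad\text{for large }N.\tag{6.2}$$

Let $\Gamma_k,w_k$ be given by Proposition 5.1 for $\varepsilon_k$ and $T=(t_{k+1}-t_k)/h-1$. This is allowed if $\varepsilon_0$ is small and at most $h$. Set

$$\tilde\Gamma_k(p)=h\,\Gamma_k\Big(\frac{p-t_ke_n}h\Big),\qquad u_k=p_0\cdot x+h\sum_{j=1}^k(w_j+x_n).$$

By induction, $u_k=t_kx_n+hw_k$ on $B_{\varepsilon_k}$, and $u_k=(t_{k+1}-h)x_n$ on $B_{\varepsilon_k^A}$. Also $t_0\le\partial_nu_k\le t_{k+1}-h/2$ everywhere.

On $B_{\varepsilon_k}$ we have $\mathcal E_{\tilde\Gamma_k}(u_k)=\mathcal E_{\Gamma_k}(w_k)$. Outside that ball $u_k=u_{k-1}$, so properties (b) and (c) apply. Therefore

$$\|\mathcal E_{\tilde\Gamma_k}(u_k)\|_{C^m}\le C\varepsilon_k\varepsilon_{k-1}^{-A(m+1)}\le C\varepsilon_0.\tag{6.3}$$

Property (a) gives

$$|\tilde\Gamma_k(p)-(p_n-t_k)_+|\le\varepsilon_k(1+t_k+|p|).\tag{6.4}$$

*Step 3. A jump.* As in the one-dimensional examples of [10], we place a jump where the stress saturates. Let

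$$s(x)=x_n^2+(1-\zeta(2x',0))^4,\qquad\omega(x)=c\,\big[\zeta(4x)\operatorname{sgn}x_n+\zeta(x)\,x_ns^{-1/4}\big].$$

The function $\omega$ is smooth off the cube $\{s=0\}=[-\frac12,\frac12]^{n-1}\times\{0\}$, across which it has a nonnegative, nontrivial jump. Below, $D\omega$ and $Du$ denote pointwise gradients.

The $x_n$-derivative of $x_ns^{-1/4}$ lies between $\frac12s^{-1/4}$ and $s^{-1/4}$, so it is integrable. The other first derivatives are bounded, since $|D's|\le Cs^{3/4}$. Fix $c>0$ so that $|D'\omega|\le1$ and $\partial_n\omega\ge-1$. With $\mu=\varepsilon_N^{2A}$, put

$$u=u_N+h\mu^2\omega(x'/\mu,\,x_n/\mu^2),$$

and let $S$ be the rescaled cube.

For each $k\le N$ we have $u=u_k$ outside a compact subset of $B_{\varepsilon_k^A}$. Inside that ball, $\partial_nu\ge t_k+h$ and $|D'u|<h\varepsilon_k^A$, so $Du$ lies in the tube where $\tilde\Gamma_k=p_n-t_k$. Consequently

$$\nabla\tilde\Gamma_k(Du)=\nabla\tilde\Gamma_k(Du_k)\quad\text{off }S.\tag{6.5}$$

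Let $J(p)=E(\langle p'\rangle-p_n)$, where $E$ and $E'$ vanish at $-\infty$ and

$$E''(t)=e^{-t^2}\ \text{ for (iii)},\qquad E''(t)=(1+t^2)^{-6m-20}\ \text{ for (iv)}.$$

Then $J$ is positive and Lipschitz, and $D^2J>0$. In case (iv), $D^2J\ge C^{-1}\langle p\rangle^{-C}$ with $C=C(n,m)$.

Near $\{s=0\}$, in the variables of $\omega$, we have $|D^j\omega|\le C_js^{-j-1}$. The argument of $E$ in $J(Du)$ is at most $C-\frac12chs^{-1/4}$. So the derivatives of $\nabla J(Du)$ of order $j$ are $O(s^{3m+9-3j})$ in case (iv), and vanish faster than every power of $s$ in case (iii).

Hence $\nabla J(Du)$, extended by zero on $S$, is of class $C^{m+1}$, and of class $C^\infty$ in case (iii). By rescaling and property (c),

$$\|\nabla J(Du)\|_{C^{m+1}}\le C_h\varepsilon_N^{-A_2},\tag{6.6}$$

where $A_2=A_2(n,m)$ and $C_h$ is independent of $N$. Put $\eta=\varepsilon_N^{A_2+1}$.

*Step 4. The integrand and the load.* Define

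$$F_*=P_0(p_n)+\sum_{k=1}^Nc_k\tilde\Gamma_k+\eta J,\qquad F=\langle p\rangle+\kappa\,\psi\Big(\frac{F_*-\langle p\rangle}\kappa\Big).$$

Then $F$ is smooth, $D^2F>0$, and $\langle p\rangle\le F\le\max(\langle p\rangle,F_*+\kappa)$. For small $\varepsilon_0$, (6.1) and (6.4) give

$$F_*+\kappa\le P_*(p_n)+6\kappa\langle p\rangle .$$

Fix $\vartheta\in(0,1]$ such that $U'=\{p_n\ge t_*/2,\ |p'|\le\vartheta p_n\}$ lies in $U$. The ratio $P_*(p_n)/\langle p\rangle$ is at most $1$, and is bounded away from $1$ outside $U'$. For small $\kappa$ we therefore obtain (i), with $F=\langle p\rangle$ outside $U'$.

At $p=Du(x)$, the error in (6.4) is zero if $x\in B_{\varepsilon_k^A}$, and at most $2\varepsilon_0$ otherwise. Since $|D'u|\le\varepsilon_0$, (6.1) gives $F_*(Du)\ge\langle Du\rangle+2\kappa$. So every value of $Du$ lies in $U$, and $F=F_*$ near it. By (6.5), the stress is

$$\sigma:=\nabla F(Du)=P_0'e_n+\sum_kc_k\nabla\tilde\Gamma_k(Du_k)+\eta\nabla J(Du).$$

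It is of class $C^{m+1}$ on $\mathbb R^n$, is smooth in case (iii), and equals $e_n$ on $S$.

Put $f=\operatorname{div}\sigma$. It is supported in $B_{\varepsilon_1}$, and (6.3) and (6.6) give $\|f\|_{C^m}\le C\varepsilon_0+C_h'\varepsilon_N\le\varepsilon$.

*Step 5. The infimum is not attained.* For admissible $v$, the integral $\int(\sigma\cdot Dv+fv)$ does not depend on $v$. Hence, with a finite constant $I_0$,

$$\int_{B_\varepsilon}(\tilde F(Dv)+fv)=I_0+\int_{B_\varepsilon}\big[\tilde F(Dv)-\tilde F(Du)-\sigma\cdot(Dv-Du)\big].\tag{6.7}$$

The bracket is nonnegative, and vanishes only where $Dv=Du$.

Define admissible functions $v_j$ by replacing $\operatorname{sgn}x_n$ in $\omega$ by $\max(-1,\min(1,jx_n))$. Then $Dv_j=Du$ outside a layer that shrinks to $S$. In the layer, $Dv_j=Du+\lambda_je_n+O(1)$, where $\lambda_j\ge0$ is bounded in $L^1$.

Since $\tilde F(te_n)/t\to1$ as $t\to\infty$, convexity gives $\tilde F(p+te_n)\le\tilde F(p)+t$ for all $p$ and all $t\ge0$. So in the layer the bracket is at most $(1-\sigma_n)\lambda_j+O(1)$. Its integral tends to zero, because $\sigma$ is continuous and $\sigma_n=1$ on $S$. Thus the infimum is $I_0$.

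By (6.7), a minimizer would satisfy $Dv=Du$ a.e. But $\int(\partial_nv-|p_0|)=0$, whereas $\int(\partial_nu-|p_0|)$ is minus the integral of the jump, which is negative. This proves (ii).

*Step 6. Proof of* (iv). Let $\gamma=4A_1^2+2$. Let $r$ be large in terms of $n$ and $m$, and let $|p|\le r$, $|q|=r^\gamma$ and $z=(p+q)/2$.

Since $D^2\langle\cdot\rangle\ge\langle\cdot\rangle^{-3}$, we have $\Delta_{\langle\cdot\rangle}(p,q)\ge r^{-3\gamma}$. If $z\notin U'$, then $F(z)=\langle z\rangle$, so $\Delta_F\ge\Delta_{\langle\cdot\rangle}$. In general, convexity of the smooth maximum gives $\Delta_F\ge\min(\Delta_{\langle\cdot\rangle},\Delta_{F_*})$. It therefore suffices to bound $\Delta_{F_*}(p,q)$ when $z\in U'$. In that case $q_n-p_n\ge|q-p|/4$.

If $t_N\le r^\gamma$, then $\Delta_{F_*}\ge\eta\Delta_J\ge r^{-b}$, by (6.2) and the lower bound for $D^2J$.

Suppose $t_N>r^\gamma$. Let $t_i$ be the first node that is at least $2r$, and $t_l$ the first that is at least $2t_i$. Then $t_i\le(2r)^{2A_1}$ and $t_l\le r^{\gamma-1}$, so $1\le i\le l<N$. Comparing the slopes of $P$ and $\langle\cdot\rangle$ gives

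$$\sum_{k=i}^lc_k\ge\frac{2t_i}{\langle2t_i\rangle}-\frac{t_i}{\langle t_i\rangle}\ge r^{-3\gamma}.$$

For $i\le k\le l$, let $\tilde q$ be the point of $[p,q]$ with $\tilde q_n=2t_k-p_n$. Then $|\tilde q|\le13t_k$, and for small $\varepsilon_0$, (6.4) gives

$$\Delta_{\tilde\Gamma_k}(p,q)\ge\Delta_{\tilde\Gamma_k}(p,\tilde q)\ge(t_k-p_n)-60\,\varepsilon_0t_k\ge t_k/4\ge1 .$$

Hence $\Delta_{F_*}(p,q)\ge r^{-3\gamma}$. ∎

PROOF OF THEOREM 3.3. We may suppose $\varepsilon\le1$. Choose pairwise disjoint open cones $U_j$ and points $p_j\in U_j$ with $|p_j|=2^{-j}$, $j\ge1$. Apply Proposition 6.1 to $p_j$ and $U_j$, with $r_j=2^{-j-2}\varepsilon$ in place of $\varepsilon$. If $m=\infty$, use the smoothness index $j$ and alternative (iii). Otherwise use $m$ and alternative (iv). This gives $F_j$ and $f_j$. Set

$$F=\sup_jF_j=\langle p\rangle+\sum_j(F_j-\langle p\rangle),\qquad f(x)=\sum_jf_j(x-2^{-j}e_1),\qquad\Omega_j=B_{r_j}(2^{-j}e_1).$$

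The balls are disjoint, and the series for $f$ converges in $C^m$.

At every point $F$ is touched from below by one of the $F_j$, so it is strictly convex. The convex functions $F_j$ tend to $\langle p\rangle$ locally uniformly, and hence so do their gradients. The terms of the series for $F$ vanish outside disjoint open cones, so the series converges locally in $C^1$.

Since $F=F_j$ on $U_j$, Proposition 6.1(ii) shows that the infimum on $\Omega_j$ is finite and is not attained.

If $m<\infty$, choose $j$ with $F=F_j$ at $(p+q)/2$. Then $\mathcal D_F(p,q)\ge\Delta_F(p,q)\ge\Delta_{F_j}(p,q)$, and (iv) shows that $F$ has order $\gamma(n,m)$. ∎

REMARKS.

1) The theorem of [5] imposes a strict state constraint, here $\|u\|_\infty<R$. This does not restore existence in Theorem 3.3. By convexity, a solution of the constrained problem would be optimal among all bounded admissible functions, and the minimizing sequence of Step 5 consists of such functions.

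2) For $n\ge3$ and $\alpha=1$, let $\gamma^*(n)$ be the supremum of the orders $\gamma$ for which the existence assertion of Corollary 3.2 holds for all Lagrangians satisfying the other hypotheses. Corollary 3.2 and Example 2 give

$$1+\frac1{2n}\le\gamma^*(n)<\infty .$$

We do not know the value of $\gamma^*(n)$.

## REFERENCES

[1] E. ACERBI - N. FUSCO, *Semicontinuity problems in the calculus of variations*, Arch. Rational Mech. Anal. **86** (1984), 125-145.

[2] D. AZAGRA, *Global and fine approximation of convex functions*, Proc. London Math. Soc. **107** (2013), 799-824.

[3] L. BECK - T. SCHMIDT, *On the Dirichlet problem for variational integrals in BV*, J. Reine Angew. Math. **674** (2013), 113-194.

[4] P. BOUSQUET - L. BRASCO, *Global Lipschitz continuity for minima of degenerate problems*, Math. Ann. **366** (2016), 1403-1450.

[5] F.H. CLARKE - P.D. LOEWEN, *An intermediate existence theory in the calculus of variations*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **16** (1989), 487-526.

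[6] F.H. CLARKE - R.B. VINTER, *Existence and regularity in the small in the calculus of variations*, J. Differential Equations **59** (1985), 336-354.

[7] C. DE FILIPPIS, *Necessity of Ladyzhenskaya & Ural'tseva's sufficient conditions in nonuniform ellipticity*, arXiv:2608.30898 (2026).

[8] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324-353.

[9] F. GIANNETTI - G. TREU, *On the Lipschitz regularity for minima of functionals depending on x, u, and ∇u under the bounded slope condition*, SIAM J. Control Optim. **60** (2022), 1347-1364.

[10] M. GIAQUINTA - G. MODICA - J. SOUČEK, *Functionals with linear growth in the calculus of variations I, II*, Comment. Math. Univ. Carolin. **20** (1979), 143-156, 157-172.

[11] E. GIUSTI, *Direct Methods in the Calculus of Variations*, World Scientific, Singapore, 2003.

[12] F. GMEINEDER, *The sharp ellipticity threshold for $W^{1,1}$-regularity*, arXiv:2609.29826 (2026).

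[13] C. MARICONDA - G. TREU, *Lipschitz regularity for minima without strict convexity of the Lagrangian*, J. Differential Equations **243** (2007), 388-413.

[14] M. MIRANDA, *Un teorema di esistenza e unicità per il problema dell'area minima in n variabili*, Ann. Scuola Norm. Sup. Pisa (3) **19** (1965), 233-249.

[15] G. STAMPACCHIA, *On some regular multiple integral problems in the calculus of variations*, Comm. Pure Appl. Math. **16** (1963), 383-421.
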